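\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Detecting non-uniformity on hyperspheres with high confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang and Pham measure non-uniformity on $\Sp$ by the Kolmogorov distance $d$ between laws of pairwise inner products. They show that a Kolmogorov--Smirnov test is consistent when $nd\to\infty$, and that the order $1/n$ cannot be improved. We determine the minimax separation in $d$, up to universal constants, for every sample size $n$, every dimension $p$ and all error probabilities $\alpha,\beta\le 1/4$. With $\ell=\log(1/(\alpha\beta))$, it is the minimum of $1$ and
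\[
\frac{\sqrt\ell}{n}+\frac{\ell}{n\sqrt p}+\frac{\log(1/\beta)}{n}\min\Big\{1,\sqrt{\frac{p+\ell}{n}}\Big\}.
\]
One explicit test attains this rate for all $\beta$ at once. The Kolmogorov--Smirnov test does not. At separation $M/n$, its worst-case type II error is of exact order $1/M$, however $n$ and $p$ diverge. The error of the new test is exponentially small in $M$, and for $p\gg n$ it has the optimal exponent $M/2$. We also prove a sharp Dvoretzky--Kiefer--Wolfowitz inequality for the inner products of uniform points.
\end{abstract}

\tableofcontents

\section{Introduction}

The first question asked of a sample of directions is usually whether it favors any direction at all. Let $X_1,\dots,X_n$ be independent with an unknown law $\mu$ on the unit sphere $\Sp\subset\mathbb R^p$, and let $\mu_0$ be the uniform law. The problem is to test
\[
H_0:\mu=\mu_0\qquad\text{against}\qquad H_1:\mu\ne\mu_0 .
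\]
Jiang and Pham \cite{JP} quantify the departure from $H_0$ by
\[
d(\mu):=\sup_{t\in[-1,1]}\big|\Pp_\mu(X_1^\top X_2\le t)-\Pp_{\mu_0}(X_1^\top X_2\le t)\big|,
\]
and reject when the empirical version $T_n$ of $d(\mu)$ is large. Their model-free theory \cite[Theorems 1--3]{JP} says that $T_n$ has a Kolmogorov limit under $H_0$ as $n,p\to\infty$, that the power tends to one if $nd(\mu)\to\infty$, and that no test is consistent at separation $c/n$ for small $c$.

These results do not say how fast the errors vanish, and the rate $1/n$ does not involve the dimension. We determine the separation that is needed for prescribed error probabilities. It does depend on the dimension, it treats the two errors differently, and a different test is needed to attain it.

\subsection{Related literature}

\begin{enumerate}
\item \emph{High-dimensional uniformity tests.} The Rayleigh and Bingham tests are studied in \cite{CPV1,CPV2}, Sobolev tests in \cite{EGM}, and the packing test in \cite{CFJ,Pham}. These works give limit laws, and detection thresholds in particular models. The closest work is \cite{JP}. We know of no sharper result for the full alternative $\{d(\mu)\ge\ve\}$.

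\item \emph{High-confidence testing.} For discrete uniformity testing, the optimal dependence on the error probability was found in \cite{DGPP}, and sharp constants in \cite{GP}. There too, the usual tests are suboptimal at high confidence. Kim \cite{Kim} obtains lower bounds for prescribed $\alpha$ and $\beta$ from the two directed Kullback--Leibler divergences. We use this device in Lemma \ref{test}.

\item \emph{Random geometric graphs.} At a fixed $t$, the process behind $T_n$ is a centered edge count. For fixed edge density and fixed relative deviation, Deka, Luo and Wu \cite{DLW} show that the upper tail of the edge count is $\exp(-\Theta(\min\{n^2,n\sqrt p\}))$. Spectral norm bounds for these graphs are given in \cite{CZ,FZ}. Lemma \ref{nullnorm} is a bound of that kind, in the uniform form that we need.
\end{enumerate}

\subsection{Our contribution}

\begin{itemize}
\item \emph{\textbf{Null tail.}} We find the order of $\log\Pp_{\mu_0}(T_n>\ve)$ for all $n$ and $p$, from $\ve\asymp1/n$ to $\ve\asymp1$ (Theorem \ref{dkw}).

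\item \emph{\textbf{Minimax separation.}} We give a test and a matching lower bound in all four parameters $n,p,\alpha,\beta$, with no assumption on the alternative (Theorems \ref{upper} and \ref{lower}). This is the main result.

\item \emph{\textbf{The test of Jiang and Pham.}} Its worst-case type II error at separation $M/n$ is of exact order $1/M$ (Theorem \ref{ks}).

\item \emph{\textbf{An exact exponent.}} When $p/n\to\infty$, the limiting minimax type II error at separation $M/n$ is $\exp(-M/2+O(\sqrt M))$, and the new test attains it (Theorem \ref{exact}).
\end{itemize}

Section \ref{sec2} introduces the test, Section \ref{sec3} contains the lower bounds, and Section \ref{sec4} gives some remarks. The theorems are proved in Section \ref{sec5} and the lemmas in the appendix.

\section{Deviation from uniformity and the testing procedure}\label{sec2}

\subsection{Notation and preliminaries}

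Throughout, $n,p\ge2$ and $\alpha,\beta\in(0,1/4]$. The letters $c,C$ denote positive universal constants, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Their values may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm. The null law of the sample is $\Pp_0$.

Let $U$ be the first coordinate of a uniform point of $\Sp$, and put
\[
m(t):=\Pp(U\le t),\qquad h_t(x,y):=\one_{\{x^\top y\le t\}}-m(t).
\]
An argument of $h_t$ that is a measure is integrated out. Thus $h_t(x,\mu_0)=0$ for every $x$, and $d(\mu)=\sup_t|h_t(\mu,\mu)|$. Let $H_t$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $h_t(X_i,X_j)$. With $\one$ the vector of ones, the statistic and the test of \cite{JP} are
\[
T_n:=\sup_t\frac{|\one^\top H_t\one|}{n(n-1)},\qquad \phi_n:=\one_{\{\sqrt{n(n-1)/2}\,T_n\ge z_\alpha\}}.
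\]
Here $z_\alpha$ is the upper $\alpha$-quantile of $\sup|B|$ for a Brownian bridge $B$. By \cite[Theorem 1]{JP},
\begin{equation}\label{limit}
nT_n\xrightarrow{d}\sqrt2\,\sup|B|\qquad\text{under $H_0$, as }n\wedge p\to\infty .
\end{equation}
Finally, put $a:=\log(1/\alpha)$, $b:=\log(1/\beta)$, $\ell:=a+b$ and
\[
r(q):=\frac{\sqrt q}{n}+\frac{q}{n\sqrt p},\qquad s:=1\wedge\sqrt{\frac{p+\ell}{n}},\qquad \rho:=r(\ell)+\frac{bs}{n}.
\]

\subsection{Testing procedure}

We start with a finite-sample counterpart of \eqref{limit}.

\begin{thm}\label{dkw}
Let $I(\ve):=\min\{n^2\ve^2,\,n\sqrt p\,\ve\}$. For all $\ve>0$,
\[
\Pp_0(T_n>\ve)\le 3e^{-cI(\ve)}.
\]
Conversely, $\Pp_0(T_n>\ve)\ge e^{-CI(\ve)}$ whenever $C/n\le\ve\le c$.
\end{thm}

The statistic $T_n$ only uses the sum of the entries of $H_t$, in which unusual rows of opposite signs can cancel. We therefore also use the row sums, the spectral norm and the spherical cap discrepancy:
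\[
V_n:=\sup_t|H_t\one|,\qquad W_n:=\sup_t\|H_t\|,\qquad D_n:=\sup_{x\in\Sp}\sup_t\Big|\frac1n\sum_{i=1}^nh_t(x,X_i)\Big|.
\]
For a statistic $Z$, let $u(Z,\gamma)$ be the smallest $x$ with $\Pp_0(Z>x)\le\gamma$. Put $\gamma:=\alpha e^{-(n\wedge p)}$, so that $3\gamma<\alpha/2$. The test $\psi_n$ rejects $H_0$ if
\[
T_n>u(T_n,\alpha-3\gamma)\qquad\text{or}\qquad Z>u(Z,\gamma)\ \text{ for some }Z\in\{V_n,W_n,D_n\}.
\]
It is rotation invariant, has level $\alpha$, and does not depend on $\beta$.

The extra statistics cost no local power. If $\alpha$ is fixed and $n\wedge p\to\infty$, then $\gamma\to0$, and \eqref{limit} gives $\Pp_0(\psi_n\ne\phi_n)\to0$. The two tests therefore have the same limiting power whenever the law of the sample, averaged over rotations, is contiguous to $\Pp_0$.

\subsection{Model-free power}

\begin{thm}\label{upper}
Every probability measure $\mu$ on $\Sp$ with $d(\mu)\ge C\rho$ satisfies
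\[
\Pp_\mu(\psi_n=0)\le\beta .
\]
\end{thm}

\section{Lower bounds and worst-case power}\label{sec3}

\subsection{A matching information bound}

\begin{thm}\label{lower}
For every test $\psi$ of level $\alpha$, possibly randomized, there is a probability measure $\mu$ with $d(\mu)\ge c(1\wedge\rho)$ and $\E_\mu(1-\psi)>\beta$.
\end{thm}

Let $\ve^*$ be the infimum of all $\ve$ for which some level-$\alpha$ test has type II error at most $\beta$ on $\{d(\mu)\ge\ve\}$. Since $d\le1$, Theorems \ref{upper} and \ref{lower} give
\[
c(1\wedge\rho)\le\ve^*\le C(1\wedge\rho).
\]
The case $\alpha=\beta=1/4$ of Theorem \ref{lower} contains \cite[Theorem 3]{JP}. If $\alpha=\beta$ and $p,\ell\le n$, then
\[
\ve^*\asymp\frac{\sqrt\ell}{n}+\frac{\ell}{n\sqrt p}+\frac{\ell\sqrt p}{n^{3/2}}+\Big(\frac{\ell}{n}\Big)^{3/2}.
\]
The four terms dominate for $\ell<p\wedge(n/p)$, for $p<\ell<n/p$, for $n/p<\ell<p$ and for $\ell>p\vee(n/p)$, respectively.

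The term $bs/n$ in $\rho$ comes from two perturbations acting together. A density perturbation of size $cs$ along a hidden direction $\theta$ cannot be detected with the required confidence. An atom of mass $cb/n$ at $\theta$ is missing from the sample with probability at least $\sqrt\beta$. The inner products between the atom and the perturbed density then contribute a term of order $bs/n$ to $d$.

\subsection{Worst-case power at separation $M/n$}

For a test $\psi$ and $M\ge1$, define
\[
\mathcal R_n(\psi,M):=\sup\{\E_\mu(1-\psi):d(\mu)\ge M/n\}.
\]
The next result quantifies \cite[Theorem 2]{JP} and shows that the resulting bound is sharp.

\begin{thm}\label{ks}
For all $n\ge3$, $p\ge2$ and $M\ge1$, we have $\mathcal R_n(\phi_n,M)\le C_\alpha/M$. If $\alpha$ and $M$ are fixed and $p=p_n\to\infty$ at any rate, then
\[
\liminf_{n\to\infty}\mathcal R_n(\phi_n,M)\ge c_\alpha/M .
\]
\end{thm}

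At a fixed level and in the high-dimensional limit, $\phi_n$ thus needs $M\asymp1/\beta$ to guarantee power $1-\beta$ for small $\beta$. The test $\psi_n$ needs $M\asymp\sqrt{\log(1/\beta)}$ if $p=o(n)$, and $M\asymp\log(1/\beta)$ if $p\gtrsim n$. For $p\gg n$ we can identify the constant.

\begin{thm}\label{exact}
Fix $\alpha$ and $M\ge1$, and let $p/n\to\infty$. With the infimum taken over all level-$\alpha$ tests,
\[
(1-\alpha)e^{-M/2}\le\liminf_{n\to\infty}\inf_\psi\mathcal R_n(\psi,M)\le\limsup_{n\to\infty}\mathcal R_n(\psi_n,M)\le e^{-M/2+C_\alpha\sqrt M}.
\]
\end{thm}

\section{Conclusions and remarks}\label{sec4}

We have determined the minimax separation in $d$ in all parameters, and shown that the empirical version of $d$ does not by itself give an optimal test. Two questions remain.

\begin{enumerate}
\item The statistics $T_n,V_n,W_n$ can be computed in polynomial time, because $H_t$ is affine in $m(t)$ between consecutive inner products. We do not have such an algorithm for $D_n$. If $D_n$ is dropped from the test, the proof of Theorem \ref{upper} applies with $s$ replaced by $1$. It gives the rate $r(\ell)+b/n$, which is optimal when $p\gtrsim n$ or $p$ is bounded. We do not know whether a polynomial-time test is optimal in between.

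\item We have not found the exact exponent in Theorem \ref{exact} when $p=O(n)$.
\end{enumerate}

\section{Proofs}\label{sec5}

\subsection{Technical preparation}

Besides Bernstein's inequality and the bound $\Pp(|Z|>e\|Z\|_q)\le e^{-q}$, we use the following known results. Here and below, $q\ge1$.

\begin{itemize}
\item[(F1)] \emph{Decoupling} \cite[Theorem 3.1.1]{dlPG}. Let $(Y_j)$ be an independent copy of an independent sequence $(X_i)$. For Banach-space-valued kernels $f_{ij}$, not necessarily symmetric, the $L^q$ norm of $\sum_{i\ne j}f_{ij}(X_i,X_j)$ is at most $C$ times that of $\sum_{i\ne j}f_{ij}(X_i,Y_j)$.

\item[(F2)] \emph{Concentration} \cite[Theorem 6.7]{BLM}. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. If $\sum_i(Z-Z_i)^2\le v$, then $\Pp(Z>\E Z+x)\le e^{-x^2/(2v)}$. Hence $\|Z\|_q\le\E Z+C\sqrt{qv}$.

\item[(F3)] \emph{Chernoff's bound.} If $Z_1,\dots,Z_k\in[0,K]$ are i.i.d.\ with mean $z$, then $\Pp(\sum Z_i<kz/2)\le e^{-kz/(8K)}$.

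\item[(F4)] \emph{The VC inequality} (\cite[Theorem 8.3.23]{Ver} and bounded differences). For every $\mu$, with probability at least $1-e^{-q}$, the empirical measure and $\mu$ differ by at most $C\sqrt{(p+q)/n}$ on all half-spaces.

\item[(F5)] \emph{The spherical Brascamp--Lieb inequality} (\cite{BCM}, extending \cite{CLL}; see \cite[Section 3.1]{BCLM}). If $x_i\in\Sp$ satisfy $\|\sum_ix_ix_i^\top\|\le\sigma^2$, then for measurable $f_i\ge0$,
\[
\int\prod_if_i(x_i^\top y)\,d\mu_0(y)\le\prod_i\|f_i(U)\|_{2\sigma^2}.
\]

\item[(F6)] \emph{A non-uniform Berry--Esseen bound} \cite[Theorem 3.1, (3.3)]{CS}. Let $n\ge3$ and let $\bar U$ be the average of a centered symmetric kernel over all pairs of an i.i.d.\ sample. Let $\sigma^2$ be the variance of the kernel, $\bar g$ its first projection, and $\sigma_1^2=\E\bar g^2>0$. Then
\[
\Big|\Pp\Big(\frac{\sqrt n\,\bar U}{2\sigma_1}\le z\Big)-\Phi(z)\Big|\le C\Big[\frac{\sigma^2}{(1+|z|)^2n\sigma_1^2}+\frac{e^{-|z|/3}\sigma}{\sqrt n\,\sigma_1}+\frac{\E|\bar g|^3}{(1+|z|)^3\sqrt n\,\sigma_1^3}\Big].
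\]
\end{itemize}

For a sample from $\mu$, put $g_t:=h_t(\cdot,\mu)$, $d_t:=h_t(\mu,\mu)$ and
\[
R_t:=H_t\one-(n-1)\big(g_t(X_i)\big)_{i\le n},\qquad
Q_t:=\sum_{i\ne j}\big[h_t(X_i,X_j)-g_t(X_i)-g_t(X_j)+d_t\big].
\]
The function $g_t$ has mean $d_t$ and takes values in an interval of length one, so $|g_t-d_t|\le1$. We have $nT_n=\sup_t|\xi_t|$, where
\begin{equation}\label{hoeff}
\xi_t:=\frac{\one^\top H_t\one}{n-1}=nd_t+2\sum_{i=1}^n\big(g_t(X_i)-d_t\big)+\frac{Q_t}{n-1}.
\end{equation}
Let $(Y_j)$ be an independent copy of the sample, and let $G_t:=(h_t(X_i,Y_j))_{i,j\le n}$. The next four lemmas are proved in the appendix.

\begin{lemma}\label{chaos}
Let $\mu$ be arbitrary. Let all suprema run over $t\in\mathcal T$, where $\mathcal T$ is a single point or $[-1,1]$, and put $w_q:=\big\|\sup\|G_t\|\big\|_q$. Then
\begin{align*}
\big\|\sup\|H_t\|\big\|_q&\le C(1+w_q),\\
\big\|\sup|R_t|\big\|_q&\le C\big(n+\sqrt{q\wedge n}\;w_q\big),\\
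\big\|\sup|Q_t|\big\|_q&\le C\big(n\sqrt q+(q\wedge n)\,w_q\big).
\end{align*}
\end{lemma}

\begin{lemma}\label{nullnorm}
If $\mu=\mu_0$ and $\mathcal T=[-1,1]$, then $w_q\le C\Lambda(q)$, where
\[
\Lambda(q):=\sqrt{n+q}+\frac{n+q}{\sqrt p}.
\]
\end{lemma}

Considering $q\le n$ and $q>n$ separately, one sees that
\begin{equation}\label{Lr}
(q\wedge n)\,\Lambda(q)\le2n^2r(q).
\end{equation}

\begin{lemma}\label{altnorm}
Fix $\mu$ and $t$. Let $\omega$ be the norm of the integral operator on $L^2(\mu)$ with kernel $h_t$. Then
\[
\Pp_\mu\big(\|H_t\|<n\omega/6\big)\le2e^{-n\omega^2/48},\qquad
\big\|\,\|G_t\|\,\big\|_q\le n\omega+C\big(n^{3/4}+\sqrt{nq}\big).
\]
\end{lemma}

\begin{lemma}\label{be}
Fix $\mu$ and $t$, and let $n\ge3$. Let $\mathcal N$ be normal with mean $nd_t$ and variance $\tau^2:=4n\Var g_t(X_1)$. For all $x\ne nd_t$,
\[
|\Pp_\mu(\xi_t\le x)-\Pp(\mathcal N\le x)|\le C/|x-nd_t| .
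\]
\end{lemma}

The lower bounds use three more lemmas, also proved in the appendix. The first concerns the Fisher--von Mises--Langevin (FvML) law with a uniform location, which is the prior used in \cite{CPV1,JP}. The second hides a moment-matching density along one direction, an idea familiar from \cite{DKS}.

\begin{lemma}\label{fvml}
Let $0<\delta\le1/16$ and $\kappa^2=\delta p^{3/2}$. Let $\mu_\theta$ have density proportional to $e^{\kappa\theta^\top x}$, and put $P:=\int\mu_\theta^{\otimes n}\,d\mu_0(\theta)$. Then
\[
h_0(\mu_\theta,\mu_\theta)\le-c\delta,\qquad \KL(P,\Pp_0)\vee\KL(\Pp_0,P)\le I(\delta).
\]
\end{lemma}

\begin{lemma}\label{zonal}
Let $k\ge2$, and let $f\ge-1$ be bounded with $\E[f(U)U^j]=0$ for $0\le j<k$. Put $v:=\E f(U)^2$, $N_k:=\binom{k+p-2}{k}$ and $d\nu_\theta(x):=(1+f(\theta^\top x))\,d\mu_0(x)$. For every $t$,
\[
\int h_t(x,\nu_\theta)^2\,d\mu_0(x)\le\frac{v}{N_k},\qquad |h_t(\nu_\theta,\nu_\theta)|\le\frac{v}{\sqrt{N_k}}.
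\]
If $nv\le p/4$, then $P:=\int\nu_\theta^{\otimes n}\,d\mu_0(\theta)$ satisfies $\chi^2(P,\Pp_0)\le Cnv/p$.
\end{lemma}

We also recall that, by data processing, every $[0,1]$-valued statistic $\varphi$ satisfies
\begin{equation}\label{dp}
\KL(P,P')\ge(\E_P\varphi)\log(1/\E_{P'}\varphi)-\log2 .
\end{equation}

\begin{lemma}\label{test}
Let $\psi$ have level $\alpha$, and let $P$ be a law of the sample with $\E_P(1-\psi)\le\sqrt\beta$. Then $d_{\rm TV}(P,\Pp_0)\ge1/4$ and $\KL(P,\Pp_0)\vee\KL(\Pp_0,P)\ge c\ell$.
\end{lemma}

\subsection{Proof of Theorem \ref{dkw}}

Under $H_0$ we have $g_t=0$, $R_t=H_t\one$ and $Q_t=\one^\top H_t\one$. Lemmas \ref{chaos} and \ref{nullnorm}, together with \eqref{Lr}, give
\begin{equation}\label{nullmom}
\|T_n\|_q\le Cr(q),\qquad \|V_n\|_q\le C\big(n+\sqrt{q\wedge n}\,\Lambda(q)\big),\qquad\|W_n\|_q\le C\Lambda(q).
\end{equation}
Take $q=cI(\ve)$ with $c$ small. If $q\ge1$, then $e\|T_n\|_q\le\ve$, and the upper bound follows. If $q<1$, it is trivial.

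For the lower bound, apply Lemma \ref{fvml} with $\delta$ a constant multiple of $\ve$, chosen so that $d_0\le-3\ve$. Lemma \ref{be} with $t=0$ and $x=nd_0/2$ gives
\[
P(T_n>\ve)\ge\frac12-\frac{C}{n\ve}\ge\frac14 .
\]
By \eqref{dp}, $\log(1/\Pp_0(T_n>\ve))\le4I(\delta)+4\log2$. This is at most $CI(\ve)$, because $I(\ve)\ge1$. \hfill$\square$

\subsection{Proof of Theorem \ref{upper}}

We first bound the critical values. Apply \eqref{nullmom} to $T_n$ with $q=\log(2/\alpha)$. For the other statistics, apply \eqref{nullmom} and (F4) with $q=a+(n\wedge p)$. If $a>n$, then $q\le2a$. If $a\le n$, then $\sqrt{n\wedge p}\,\Lambda(q)\le Cn$. Thus, on $\{\psi_n=0\}$,
\begin{equation}\label{accept}
T_n\le Cr(a),\quad V_n\le C\big(n+\sqrt{a\wedge n}\,\Lambda(a)\big),\quad W_n\le C\Lambda(a),\quad D_n\le C\sqrt{\frac{p+a}{n}}.
\end{equation}

Suppose that $\Pp_\mu(\psi_n=0)>\beta$. We fix $t$ and show that $|d_t|\le C\rho$. We may assume $b\le n$, since otherwise $\rho\ge1$.

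Call an event \emph{likely} if its complement has $\Pp_\mu$-probability at most $\beta/10$. The intersection of up to ten likely events meets $\{\psi_n=0\}$. We use this repeatedly to turn \eqref{accept} into bounds on $\mu$. From now on, $q:=b+\log10\le Cb$.

\medskip\noindent\underline{\textit{Step 1: the supremum of $g_t$.}}
By (F4), it is likely that $\sup_x|g_t(x)|\le D_n+C\sqrt{(p+b)/n}$. Since also $|g_t|\le1$, we obtain
\begin{equation}\label{gsup}
\sup_x|g_t(x)|\le Cs .
\end{equation}

\noindent\underline{\textit{Step 2: the operator norm.}}
By Lemma \ref{altnorm}, either $n\omega^2\le Cb$, or it is likely that $n\omega\le6W_n$. In both cases,
\begin{equation}\label{omega}
n\omega\le C\big(\Lambda(a)+\sqrt{nb}\big).
\end{equation}
We have $\sqrt{nb}\le ns$. Moreover, $n^{3/4}\le n/\sqrt p$ if $p\le\sqrt n$, and $n^{3/4}\le ns$ otherwise. The second part of Lemma \ref{altnorm} therefore gives $w_q\le C(\Lambda(\ell)+ns)$ for $\mathcal T=\{t\}$.

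Since $b\le\ell\wedge n$, \eqref{Lr} yields $bw_q\le Cn^2\rho$. Also $n\sqrt b\le n^2\rho$. By Lemma \ref{chaos}, the two events
\begin{equation}\label{RQ}
\sqrt b\,|R_t|\le Cn^2\rho,\qquad |Q_t|\le Cn^2\rho
\end{equation}
are likely.

\medskip\noindent\underline{\textit{Step 3: the second moment of $g_t$.}}
By \eqref{accept} and \eqref{Lr}, $\sqrt b\,V_n\le Cn^2\rho$ on $\{\psi_n=0\}$. If \eqref{RQ} holds as well, then
\[
\Big(b\sum_ig_t(X_i)^2\Big)^{1/2}\le\frac{\sqrt b\,(V_n+|R_t|)}{n-1}\le Cn\rho .
\]
Put $v_t:=\int g_t^2\,d\mu$. By (F3) and \eqref{gsup}, either $nv_t\le Cbs^2$, or it is likely that $\sum_ig_t(X_i)^2\ge nv_t/2$. In both cases, $\sqrt{nbv_t}\le Cn\rho$.

\medskip\noindent\underline{\textit{Step 4: the mean of $g_t$.}}
By Bernstein's inequality and Steps 1 and 3, it is likely that
\[
\Big|\sum_i\big(g_t(X_i)-d_t\big)\Big|\le C\big(\sqrt{nbv_t}+bs\big)\le Cn\rho .
\]
Take a sample for which this bound, \eqref{RQ} and \eqref{accept} all hold. Then \eqref{hoeff} gives $n|d_t|\le Cn\rho$. The constant does not depend on $t$, so $d(\mu)\le C\rho$. \hfill$\square$

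\subsection{Proof of Theorem \ref{lower}}

It suffices to treat the two summands of $\rho$ separately.

\medskip\noindent\underline{\textit{Step 1: the term $r(\ell)$.}}
Let $\delta:=c_1(1\wedge r(\ell))$ with $c_1\le1/16$. Then $I(\delta)\le2c_1\ell$. If $c_1$ is small, Lemmas \ref{fvml} and \ref{test} show that $\E_{\mu_\theta}(1-\psi)>\sqrt\beta>\beta$ for some $\theta$. Moreover, $d(\mu_\theta)\ge c\delta$.

\medskip\noindent\underline{\textit{Step 2: the term $bs/n$.}}
Choose $u_0$ with $m(-u_0)=1/4$. Put $\eta:=c_2s$ for a small constant $c_2\le1/2$, and let
\[
f(u):=\eta\,\sgn(u_0-|u|).
\]
This function is even and $\E f(U)=0$. So Lemma \ref{zonal} applies with $k=2$ and $nv=n\eta^2\le2c_2^2(p\vee\ell)$.

If $p\ge\ell$, the mixture $P$ of that lemma satisfies $d_{\rm TV}(P,\Pp_0)<1/4$. If $p<\ell$, both divergences between $\nu_\theta^{\otimes n}$ and $\Pp_0$ are at most $n\eta^2\le2c_2^2\ell$. In either case, Lemma \ref{test} provides a direction $\theta$ such that $\nu:=\nu_\theta$ satisfies $\E_\nu(1-\psi)>\sqrt\beta$.

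Let $\lambda:=\min\{1/2,\,b/(4n)\}$ and $\mu:=(1-\lambda)\nu+\lambda\delta_\theta$. We have $\mu^{\otimes n}\ge(1-\lambda)^n\nu^{\otimes n}$ and $(1-\lambda)^n\ge e^{-2\lambda n}\ge\sqrt\beta$. Hence the type II error exceeds $\beta$ under both $\mu$ and $\nu$. By bilinearity,
\begin{equation}\label{atom}
h_t(\mu,\mu)-(1-\lambda)^2h_t(\nu,\nu)=2\lambda(1-\lambda)h_t(\theta,\nu)+\lambda^2h_t(\theta,\theta).
\end{equation}
At $t=-u_0$ we have $h_t(\theta,\nu)=-\eta/4$ and $h_t(\theta,\theta)=-1/4$. Therefore
\[
d(\mu)+d(\nu)\ge\lambda\eta/4\ge c\,\big(1\wedge(bs/n)\big),
\]
where we used that $s=1$ when $\lambda=1/2$. One of $\mu$ and $\nu$ is the required alternative. \hfill$\square$

\subsection{Proof of Theorem \ref{ks}}

\noindent\underline{\textit{The upper bound.}}
We sharpen the Berry--Esseen argument of \cite{JP}. Put $K:=2z_\alpha$. We may assume $M\ge4K$. Given $\mu$ with $d(\mu)\ge M/n$, choose $t$ with $n|d_t|\ge M/2$.

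If $\phi_n=0$, then $|\xi_t|<K$. On $[-K,K]$ we have $|x-nd_t|\ge M/4$, and a normal density with mean $nd_t$ is at most $1/|x-nd_t|$, whatever its variance. Lemma \ref{be} gives $\Pp_\mu(\phi_n=0)\le(8K+C)/M$.

\medskip
For the lower bound we construct a law $\nu$ that $T_n$ does not detect, and then add two antipodal atoms whose effects can cancel.

\medskip\noindent\underline{\textit{Step 1: the law $\nu$.}}
Put $k:=\lceil n^{1/20}\rceil$ and $\Delta:=n^{-1/10}$. The Hobby--Rice theorem \cite{HR} states that any $k$ integrable functions on $[0,1]$ are all orthogonal to some $\pm1$-valued function with at most $k$ sign changes. Apply it to $u^{2j-1}m'(u)$, $1\le j\le k$, and extend the resulting function to an odd function $f_0$ on $[-1,1]$. Then $\E[f_0(U)U^j]=0$ for $0\le j\le2k$.

The function $f_0$ is constant on an interval that has probability at least $1/(2k+2)$ under the law of $U$. Hence $\max_t|\E f_0(U)\one_{\{U\le t\}}|\ge1/(4k+4)$. We can thus choose $\eta\le(4k+4)\Delta=o(1)$ such that $f:=\eta f_0$ and
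\[
F(t):=\E f(U)\one_{\{U\le t\}}\qquad\text{satisfy}\qquad\max_t|F(t)|=\Delta .
\]
Fix $\theta$, and let $\nu:=\nu_\theta$ be as in Lemma \ref{zonal}. Since $f$ is odd, $h_t(\pm\theta,\nu)=\pm F(t)$.

We have $N_k\ge k^j/j!$ for every $j\le p-2$, so $N_k\ge n^{20}$ for large $n$. By Lemma \ref{zonal}, both $|h_t(\nu,\nu)|$ and the $L^2(\mu_0)$ norm of $h_t(\cdot,\nu)$ are then at most $n^{-10}$. Also $|h_t(x,\nu)-h_{t'}(x,\nu)|\le|m(t)-m(t')|$. Summing over a grid with $m$-spacing $n^{-3}$, and using $\nu\le2\mu_0$, we get
\begin{equation}\label{small}
\int\sup_t|h_t(x,\nu)|\,d\nu(x)\le Cn^{-3}.
\end{equation}

\noindent\underline{\textit{Step 2: $T_n$ does not detect $\nu$.}}
Take i.i.d.\ pairs $(Y_i,Z_i)$ with $Y_i\sim\nu$, $Z_i\sim\mu_0$ and $\Pp(Y_i\ne Z_i)\le\eta$. The difference $Q_t(Y)-Q_t(Z)$ is the degenerate part of a U-statistic in these pairs. Let $(Y',Z')$ be an independent copy. Decoupling and symmetrization, as in the proof of Lemma \ref{chaos}, give
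\[
\E\sup_t|Q_t(Y)-Q_t(Z)|\le C\,\E\sup_t\Big|\sum_{i\ne j}\epsilon_i\epsilon_j'\big(\one_{\{Y_i^\top Y_j'\le t\}}-\one_{\{Z_i^\top Z_j'\le t\}}\big)\Big|,
\]
where the $\epsilon_i,\epsilon'_j$ are independent random signs. Only pairs with $Y_i\ne Z_i$ or $Y_j'\ne Z_j'$ contribute, and their expected number is at most $2\eta n^2$. Applying the maximal inequality \eqref{maxineq} to each of the two indicators on these pairs bounds the right side by $Cn\sqrt\eta$. With \eqref{hoeff} and \eqref{small}, this gives
\[
\sup_t|\xi_t(Y)-\xi_t(Z)|=o_{\Pp}(1).
\]

\noindent\underline{\textit{Step 3: adding the atoms.}}
Put $L:=M/\Delta$, $\lambda_\pm:=(L^2\pm L)/(2n)$, $\lambda:=\lambda_++\lambda_-$ and
\[
\mu:=(1-\lambda)\nu+\lambda_+\delta_\theta+\lambda_-\delta_{-\theta}.
\]
Uniformly in $t$, we have $nh_t(\mu,\mu)=2(1-\lambda)LF(t)+O(n^{-9}+n\lambda^2)$. So $nd(\mu)\to2M$, and $d(\mu)\ge M/n$ for large $n$.

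We obtain a sample $X$ from $\mu$ by replacing each $Y_i$ with $\pm\theta$ with probability $\lambda_\pm$, independently of everything else. Let $J$ be the set of replaced indices, and let $J_\pm$ be the numbers of replacements of each kind. Then $|J|=O_\Pp(n^{1/5})$, and Lindeberg's theorem gives
\[
\Delta(J_+-J_-)\xrightarrow{d}N(M,M^2).
\]

Condition on the replacements and on $(Y_i)_{i\in J}$. For $x=\pm\theta$, or $x=Y_i$ with $i\in J$, the classical Dvoretzky--Kiefer--Wolfowitz inequality gives
\[
\E\sup_t\Big|\sum_{j\notin J}\big(h_t(x,Y_j)-h_t(x,\nu)\big)\Big|\le C\sqrt n .
\]
Pairs within $J$ change $\one^\top H_t\one$ by at most $|J|^2$. Both $|J|\sqrt n$ and $|J|^2$ are $o_\Pp(n)$. Using \eqref{small} for the terms $h_t(Y_i,\nu)$, we find that, uniformly in $t$,
\[
\xi_t(X)=\xi_t(Y)+2(J_+-J_-)F(t)+o_\Pp(1).
\]
Hence $nT_n(X)\le nT_n(Z)+2\Delta|J_+-J_-|+o_\Pp(1)$, and the first two terms on the right are independent. By \eqref{limit},
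\[
\liminf_{n\to\infty}\Pp_\mu(\phi_n=0)\ge\Pp\Big(\sup|B|<\frac{z_\alpha}2\Big)\,\Pp\Big(|N(M,M^2)|<\frac{z_\alpha}4\Big)\ge\frac{c_\alpha}{M}.
\]
\hfill$\square$

\subsection{Proof of Theorem \ref{exact}}

\noindent\underline{\textit{The lower bound.}}
Fix $\eta\in(0,1/4)$, and choose $K$ with $\Phi(-K)<\eta$. Let $\nu_\theta$ be a mixture of $\mu_0$ conditioned on $\{\sqrt p\,\theta^\top x\le-K\}$ and $\mu_0$ conditioned on $\{\sqrt p\,\theta^\top x\ge K'\}$. Choose the weights so that $\theta^\top x$ has mean zero.

Under the first component, the mean of $\sqrt p\,\theta^\top x$ stays bounded as $p\to\infty$. For a large fixed $K'$, the second weight is therefore at most $\eta$. The density of $\nu_\theta$ also stays bounded, so Lemma \ref{zonal} applies with $k=2$ and $v=O(1)$. It gives
\[
d(\nu_\theta)=O(1/p)=o(1/n),\qquad d_{\rm TV}(P,\Pp_0)\to0 .
\]
At $t=-K/\sqrt p$ we have $h_t(\theta,\nu_\theta)\ge1-2\eta$ for large $p$. Put $\lambda:=M/(2(1-3\eta)n)$. By \eqref{atom}, the laws $(1-\lambda)\nu_\theta+\lambda\delta_\theta$ satisfy $d\ge M/n$ for large $n$. Averaged over $\theta$, the type II error of any level-$\alpha$ test against them is at least $(1-\lambda)^n(1-\alpha-o(1))$. Let $n\to\infty$ and then $\eta\to0$.

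\medskip\noindent\underline{\textit{The upper bound.}}
Take a subsequence and laws $\mu=\mu_n$ with $d(\mu)\ge M/n$ and $\Pp_\mu(\psi_n=0)\to\pi>0$. Choose $t=t_n$ with $n|d_t|\ge M-1$.

The proof of Theorem \ref{upper} applies with $\beta=\pi/4$. It gives $nd_t=O(1)$ and, by \eqref{omega}, $\omega\to0$. By Lemma \ref{altnorm}, $w_q=o(n)$ for $\mathcal T=\{t\}$ and every fixed $q$. Lemma \ref{chaos} now gives, with a constant that does not depend on $\pi$,
\[
\limsup_n\big\|\,|R_t|/n\big\|_q\le C,\qquad\limsup_n\|Q_t/n\|_q\le C\sqrt q .
\]
Let $q\to\infty$ in the first bound and take $q=M$ in the second. Outside an event of probability at most $e^{-M}+o(1)$, we get $|R_t|\le Cn$ and $|Q_t|\le Cn\sqrt M$.

Put $\zeta_i:=\mp(g_t(X_i)-d_t)$, with the minus sign if $d_t\ge0$. These variables are i.i.d., centered and at least $-1$. On $\{\psi_n=0\}$, \eqref{accept} gives $nT_n\le C_\alpha$ and $V_n\le C_\alpha n$. Outside the exceptional event, \eqref{hoeff} and the definition of $R_t$ then give, for large $n$,
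\[
\sum_i\zeta_i\ge\frac M2-C_\alpha\sqrt M,\qquad\sum_i\zeta_i^2\le2\sum_ig_t(X_i)^2+2nd_t^2\le C_\alpha .
\]
Let $\eta:=M^{-1/2}$. Since $\log(1+x)\ge x-x^2/\eta$ for $x\ge\eta-1$, these two bounds imply
\[
\prod_i\big(1+(1-\eta)\zeta_i\big)\ge e^{M/2-C_\alpha\sqrt M}.
\]
The product is nonnegative and has mean one. By Markov's inequality, $\pi\le e^{-M}+e^{-M/2+C_\alpha\sqrt M}$. \hfill$\square$

\appendix
\section{Technical results and other proofs}

\subsection{Proof of Lemma \ref{chaos}}

We follow the usual route for U-statistics through a Rademacher chaos; see \cite{dlPG,GLZ}. By right-continuity and monotone convergence, it suffices to treat finite sets of $t$. Apply (F1) to the kernels
\[
h_t(x,y)e_ie_j^\top,\qquad\big(h_t(x,y)-g_t(x)\big)e_i,\qquad h_t(x,y)-g_t(x)-g_t(y)+d_t .
\]
Symmetrize the second decoupled sum in $Y$, and the third in both $X$ and $Y$. Let $\epsilon,\epsilon'$ be the independent vectors of random signs. We then restore the diagonal terms, at a cost of at most $1$, $\sqrt n$ and $n$ respectively. This proves the first bound, and reduces the other two to bounds on
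\[
\sup|G_t\epsilon'|\qquad\text{and}\qquad\sup|\epsilon^\top G_t\epsilon'| .
\]
Condition on $X,Y$ and put $w:=\sup\|G_t\|$. The two suprema are at most $\sqrt n\,w$ and $nw$, which settles the case $q\ge n$.

For $q<n$ we need two expectation bounds. For fixed $i$, order the indices $j$ by $X_i^\top Y_j$. Doob's inequality gives $\E\sup_t(G_t\epsilon')_i^2\le(2\sqrt n+\sqrt n)^2$. The same holds for the columns, so
\begin{equation}\label{doob}
\E\sup|G_t\epsilon'|\le3n,\qquad\E\sup|G_t^\top\epsilon|\le3n .
\end{equation}
Next, let $S_k$ be the partial sums of $\epsilon_i\epsilon_j'$ along any list of $N$ distinct pairs $(i,j)$. A sum of $L$ such terms has $L^4$ norm at most $3\sqrt L$, by Bonami's inequality. Each $S_k$ is a sum of dyadic blocks, at most one of each length, and there are at most $N2^{-l}$ blocks of length $2^l$. Therefore
\begin{equation}\label{maxineq}
\E\max_{k\le N}|S_k|\le\sum_{2^l\le N}(N2^{-l})^{1/4}\cdot3\cdot2^{l/2}\le C\sqrt N .
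\end{equation}
Order all $n^2$ pairs by $X_i^\top Y_j$. Since the centering $m(t)$ contributes at most $|S_{n^2}|$, we get $\E\sup|\epsilon^\top G_t\epsilon'|\le Cn$.

By (F2), every seminorm $\Psi$ on $\mathbb R^n$ satisfies
\begin{equation}\label{semi}
\|\Psi(\epsilon)\|_q\le\E\Psi(\epsilon)+C\sqrt q\,\sup_{|y|=1}\Psi(y).
\end{equation}
With \eqref{doob}, this gives $\|\sup|G_t\epsilon'|\|_q\le3n+C\sqrt q\,w$.

Now let $\Psi(y):=\E_\epsilon\sup|\epsilon^\top G_ty|$. We have shown that $\Psi(y)\le3n|y|$ and $\E\Psi(\epsilon')\le Cn$. Applying \eqref{semi} first in $\epsilon$ and then in $\epsilon'$ gives
\[
\big\|\sup|\epsilon^\top G_t\epsilon'|\big\|_q\le\|\Psi(\epsilon')\|_q+C\sqrt q\,\big\|\sup|G_t\epsilon'|\big\|_q\le C(n\sqrt q+qw).
\]
Finally, take $L^q$ norms in $X$ and $Y$. \hfill$\square$

\subsection{Proof of Lemma \ref{nullnorm}}

Condition on $X$, and put $\sigma^2:=\|\sum_iX_iX_i^\top\|\ge1$. For a unit vector $x\in\mathbb R^n$, (F5) and Hoeffding's lemma give
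\[
\E\exp\Big(\lambda\sum_ix_ih_t(X_i,Y_1)\Big)\le\prod_i\exp\Big(\frac1{2\sigma^2}\cdot\frac{(2\sigma^2\lambda x_i)^2}{8}\Big)=e^{\sigma^2\lambda^2/4}.
\]
The columns of $G_t$ are conditionally independent. Hence $\Pp(x^\top G_ty>\sigma z)\le e^{-z^2}$ for all unit vectors $x,y$ and all $z>0$. Choose $t_k$ with $m(t_k)=k/n$ for $0\le k\le n$. A union bound over two $1/4$-nets gives
\[
\Pp\big(\max_k\|G_{t_k}\|>2\sigma z\big)\le(n+1)\,81^ne^{-z^2}.
\]
For $t_k\le t\le t_{k+1}$ we have, entry by entry,
\[
0\le G_t-G_{t_k}+\big(m(t)-m(t_k)\big)\one\one^\top\le G_{t_{k+1}}-G_{t_k}+\one\one^\top/n .
\]
The operator norm is monotone on matrices with nonnegative entries, so $\sup_t\|G_t\|\le3\max_k\|G_{t_k}\|+2$. The conditional $L^q$ norm of $\sup_t\|G_t\|$ is thus at most $C\sigma\sqrt{n+q}$.

Finally, $\sigma$ is the norm of the $p\times n$ data matrix, and $\E e^{\lambda U}\le e^{\lambda^2/(2p)}$. The same net argument gives $\|\sigma\|_q\le C\sqrt{(n+p+q)/p}$. Multiplying the two bounds proves the lemma. \hfill$\square$

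\subsection{Proof of Lemma \ref{altnorm}}

For the first claim, assume $\omega>0$. The operator is compact and self-adjoint, so it has a unit eigenfunction $\varphi$ with eigenvalue $\pm\omega$. Since $|h_t|\le1$, we have $|\varphi|\le1/\omega$.

Let $k:=\lfloor n/2\rfloor\ge n/3$ and $x:=(\varphi(X_i))_{i\le k}$. By (F3), $|x|^2\ge k/2$ with probability at least $1-e^{-k\omega^2/8}$. On this event, put
\[
\chi(y):=|x|^{-1}\sum_{i\le k}x_ih_t(X_i,y).
\]
Then $\chi^2\le k$ and $|\int\chi\varphi\,d\mu|=\omega|x|$, so $\int\chi^2\,d\mu\ge k\omega^2/2$. By (F3) again, with conditional probability at least $1-e^{-k\omega^2/16}$,
\[
\|H_t\|^2\ge\sum_{k<j\le2k}\chi(X_j)^2\ge k^2\omega^2/4 .
\]
This proves the first claim.

For the second, let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ vectors in a Hilbert space with $|\zeta_i|^2\le K$. Computing the variance in Hilbert--Schmidt norm gives
\[
\E\Big\|\sum_i\zeta_i\otimes\zeta_i\Big\|\le n\|\E\,\zeta_1\otimes\zeta_1\|+K\sqrt n .
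\]
Let $\Gamma$ be the Gram matrix of the functions $h_t(X_i,\cdot)\in L^2(\mu)$. Applied to these functions, the inequality gives $\E\|\Gamma\|\le n\omega^2+\sqrt n$. Applied to the columns of $G_t$ given $X$, it gives
\[
\E\|G_t\|^2\le n\,\E\|\Gamma\|+n^{3/2}\le n^2\omega^2+2n^{3/2}.
\]
Write $\|G_t\|=x^\top G_ty$ with unit vectors $x,y$. Changing $X_i$ lowers $\|G_t\|$ by at most $\sqrt n\,|x_i|$, and changing $Y_j$ lowers it by at most $\sqrt n\,|y_j|$. So (F2) applies with $v=2n$, and the claim follows. \hfill$\square$

\subsection{Proof of Lemma \ref{be}}

If $\tau\le1$, then $\Var\xi_t\le\tau^2+1\le2$ by \eqref{hoeff}. By Chebyshev's inequality for $\xi_t$ and $\mathcal N$, the difference is at most $\min\{1,\,2/(x-nd_t)^2\}$, which suffices.

If $\tau>1$, apply (F6) with $z=(x-nd_t)/\tau$. Here $\sigma\le1$, $\E|\bar g|^3\le\sigma_1^2$ and $\tau=2\sqrt n\,\sigma_1$. Each of the three terms is at most $C/(\tau(1+|z|))\le C/|x-nd_t|$. \hfill$\square$

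\subsection{Proof of Lemma \ref{fvml}}

Let $A(x):=\log\E e^{xU}\ge0$ for $x\ge0$. The function $y\mapsto e^{A(|y|)}$ equals its own Laplacian on $\mathbb R^p$. This reads $(x^{p-1}A')'=x^{p-1}(1-A'^2)$. Integrating gives first the upper and then the lower bounds in
\[
\frac xp-\frac{x^3}{p^3}\le A'(x)\le\frac xp,\qquad\frac{x^2}{2p}-\frac{x^4}{4p^3}\le A(x)\le\frac{x^2}{2p}.
\]
With $S:=\sum_iX_i$, we have $\log(dP/d\Pp_0)=A(\kappa|S|)-nA(\kappa)$. Moreover,
\[
\E_{\Pp_0}|S|^2=n,\qquad\E_{\Pp_0}|S|^4\le2n^2,\qquad\E_P|S|^2=n+n(n-1)A'(\kappa)^2\le n+\frac{n^2\kappa^2}{p^2}.
\]
Substituting shows that both divergences are at most $n^2\kappa^4/p^3=n^2\delta^2$. Also $\KL(\Pp_0,P)\le nA(\kappa)$ and, by convexity, $\KL(P,\Pp_0)\le n\kappa A'(\kappa)$. So both are at most $n\kappa^2/p=n\sqrt p\,\delta$.

The law of $X_1^\top X_2$ under $\mu_\theta$ does not depend on $\theta$. By the likelihood ratio for $n=2$, its density with respect to the law of $U$ is
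\[
L(u)=\exp\big(A(\kappa\sqrt{2+2u})-2A(\kappa)\big).
\]
Since $2\kappa\le p/2$, we have $(\log L)'\ge\kappa^2/(2p)$. Hence $L$ is increasing, and $L(-u)\le L(u)e^{-\delta\sqrt p\,u}$ for $u\ge0$. By Chebyshev's association inequality,
\[
-4h_0(\mu_\theta,\mu_\theta)=\E\big[L(|U|)-L(-|U|)\big]\ge\E L(|U|)\cdot\E\big[1-e^{-\delta\sqrt p|U|}\big]\ge c\delta .
\]
The last step uses $\E L(|U|)\ge\E L(U)=1$ and the Paley--Zygmund inequality, with $\E pU^2=1$ and $\E p^2U^4\le3$. \hfill$\square$

\subsection{Proof of Lemma \ref{zonal}}

We use standard facts on spherical harmonics \cite{Mul}. By the Funk--Hecke formula, $f(\theta^\top\cdot)$ is orthogonal to all harmonics of degree less than $k$. By the same formula, the kernel $h_t$ acts as a scalar on the harmonics of each degree $j$.

For $j\ge k$ that space has dimension at least $N_k$. The Hilbert--Schmidt norm of $h_t$ is at most one, so the scalar has modulus at most $N_k^{-1/2}$. Since $h_t(\cdot,\mu_0)=0$, the first two bounds follow.

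Let $P_j$ be the Gegenbauer polynomial normalized by $P_j(1)=1$. Then
\[
\int f(\theta^\top x)f(\theta'^\top x)\,d\mu_0(x)=\sum_{j\ge2}v_jP_j(\theta^\top\theta'),\qquad v_j\ge0,\quad\sum_jv_j=v .
\]
Laplace's formula states that $P_j(u)=\E(u+i\sqrt{1-u^2}\,U')^j$, where $U'$ is a coordinate of a uniform point of $\mathbb S^{p-2}$. The base has modulus at most one. So for $j\ge2$,
\[
|P_j(u)|\le u^2+\E U'^2\le u^2+2/p .
\]
The even moments of $\sqrt p\,U$ are at most those of a standard normal variable. Therefore
\[
1+\chi^2(P,\Pp_0)=\E\Big(1+\sum_jv_jP_j(U)\Big)^n\le e^{2nv/p}\,\E e^{nvU^2}\le\frac{e^{2nv/p}}{\sqrt{1-2nv/p}} .
\]
The right side is at most $1+Cnv/p$ when $nv\le p/4$. \hfill$\square$

\subsection{Proof of Lemma \ref{test}}

We have $\E_P\psi\ge1/2$ and $\E_{\Pp_0}\psi\le1/4$, which gives the total variation bound. By Pinsker's inequality, both divergences are at least $1/8$. Applying \eqref{dp} to $\psi$ and to $1-\psi$ gives
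\[
\KL(P,\Pp_0)\ge a/2-\log2,\qquad\KL(\Pp_0,P)\ge3b/8-\log2 .
\]
The larger divergence is thus at least $\max\{1/8,\ 3\ell/16-\log2\}\ge c\ell$. \hfill$\square$

\end{document}
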